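# Transportation with Minimum Quantity Commitments and Hard Capacities: A Tight Logarithmic Relaxation for Nonmetric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a minimum quantity commitment (MQC), carrier $i$ must receive either no cargo or at least $b_i$ cargos. With nonmetric costs, the resulting transportation problem admits no finite approximation factor unless $P=NP$. We determine, to first order, how far the commitments must be relaxed to remove this obstacle, even when carriers and lanes have hard capacities.

Given a feasible instance with $D$ cargos and nonnegative costs, and given $0<\epsilon\le1$, our randomized algorithm ships every cargo, violates no capacity, and pays at most $1+\epsilon$ times the optimum. Each carrier it uses receives at least $\lfloor b_i/\alpha\rfloor$ cargos, where $\alpha=\ln D+O((\ln D)^{5/6}+\epsilon^{-6})$. Its expected running time is polynomial in the input length, $D$, and $1/\epsilon$. Unless $NP\subseteq BPP$, the leading term $\ln D$ cannot be improved at any finite cost factor.

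The standard linear relaxation needs $\alpha=\Omega(\sqrt D)$ in the presence of capacities. We strengthen it with two families of valid inequalities and round it with a Gibbs distribution.

*Key words:* logistics; minimum quantity commitment; hard capacities; valid inequalities; randomized rounding

## 1. Introduction

Let $I=\{1,\dots,m\}$ be a set of carriers and $J=\{1,\dots,n\}$ a set of customers. Customer $j$ has $d_j\ge1$ cargos, and $D=\sum_jd_j$. Carrier $i$ charges $c_{i,j}\ge0$ per cargo of customer $j$. It accepts at most $u_{i,j}\le d_j$ cargos of that customer and at most $u_i\le D$ cargos in total. All data are integers.

For a matrix $z$, call $z(i)=\sum_jz_{i,j}$ the *load* of carrier $i$. An *allocation* is an integer matrix $z$ with

$$\sum_{i\in I}z_{i,j}=d_j,\qquad 0\le z_{i,j}\le u_{i,j},\qquad z(i)\le u_i,\qquad\text{for } i\in I,\ j\in J. \tag{1}$$

Its cost is $c\cdot z=\sum_{i,j}c_{i,j}z_{i,j}$. Given minimum quantities $1\le b_i\le u_i$, the *minimum quantity commitment* (MQC) requires

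$$z(i)=0\quad\text{or}\quad z(i)\ge b_i,\qquad\text{for } i\in I. \tag{2}$$

An instance is *feasible* if some allocation satisfies (2), and $OPT$ is the least cost of such an allocation.

Lim, Wang, and Xu (2006) studied this problem for ocean freight, with a common minimum quantity and no capacities ($u_i=D$ and $u_{i,j}=d_j$). Their main subject was the nonmetric version. They proved that it has no finite approximation factor unless $P=NP$. They also found that a linear programming (LP) rounding heuristic works well in experiments, but had no guarantee for it. This leaves a basic question: what can be promised to a shipper whose rates have no special structure?

Paying more does not help, so some constraint must yield. Demands and capacities are physical, whereas commitments are terms of a contract. We therefore call an allocation *$\alpha$-committed* if

$$z(i)=0\quad\text{or}\quad z(i)\ge\lfloor b_i/\alpha\rfloor,\qquad\text{for } i\in I, \tag{3}$$

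and we compare its cost with the optimum under the full commitments (2).

For example, suppose that one customer has 100 cargos. Carrier 1 charges 1 and has capacity 99. Carrier 2 charges 2 and has capacity 100. If $b_1=b_2=60$, then Carrier 2 must take everything, and $OPT=200$. Ignoring the commitments costs 101, but leaves Carrier 2 with a single cargo. The split $(70,30)$ is 2-committed and costs 130.

We show that the threshold for $\alpha$ is $(1+o(1))\ln D$.

- For every feasible instance and every $0<\epsilon\le1$, we find an $\alpha$-committed allocation of cost at most $(1+\epsilon)OPT$, where
$$\alpha=\ln D+O\big((\ln D)^{5/6}+\epsilon^{-6}\big).$$
The expected time is polynomial in the input length, $D$, and $1/\epsilon$ (Theorem 5). It is thus polynomial when the cargos are listed individually, and pseudopolynomial otherwise.
- Unless $NP\subseteq BPP$, no such algorithm attains $\alpha=(1-\epsilon)\ln D$, at any finite cost factor (Theorem 1).

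Hard capacities are the main difficulty. A carrier may be indispensable for one leftover cargo, which may reach it only through a long chain of reassignments. Once selected, that carrier competes with the others for enough cargos to meet its commitment.

Two ideas resolve this conflict. First, we select carriers from a distribution that strongly penalizes competition, yet supplies capacity almost as fast as independent sampling. This gives the leading constant in $\alpha$. Second, we introduce valid inequalities that compare the costs of two nearby commitment levels. They let us pay once for capacities and commitments together, which gives the cost factor $1+\epsilon$.

Section 2 reviews earlier work. In §3 we give the hardness result and strengthen the integer programming model. The rounding is analyzed in §4 and turned into an algorithm in §5. Section 6 concludes.

## 2. Literature Review

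With metric costs and no capacities, the problem is a case of lower-bounded facility location. Guha, Meyerson, and Munagala (2000) and Karger and Minkoff (2000) obtained constant cost factors while relaxing the lower bounds by a constant. Svitkina (2010) and Ahmadian and Swamy (2012) obtained constant factors without relaxation for a common lower bound, and Li (2019) did so for general lower bounds. All of these results depend on the triangle inequality. Kolliopoulos and Moysoglou (2013) showed that broad families of relaxations have unbounded gaps under lower bounds or capacities, even for metric costs.

With arbitrary coefficients, Krumke and Thielen (2013) studied generalized assignment with minimum quantities and gave dual approximations for a fixed number of bins. Arulselvan et al. (2018) studied matchings with lower and upper quotas. Both are maximization problems in which items may remain unassigned.

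Two lines of work are closest to ours. Alon and Wormald (2010) proved that every $d$-regular graph has a spanning forest of stars with $\Omega(d/\log d)$ edges each. They choose centers so that every vertex has between one and $O(\log d)$ neighboring centers, and then share the vertices among the centers. In our terms, this is a logarithmic relaxation for regular instances without costs or capacities. Wolsey (1982) gave a logarithmic approximation for submodular covering, which includes covering with hard capacities (see Chuzhoy and Naor 2006). His result imposes no minimum loads, and our first family of inequalities is an instance of his. We know of no earlier guarantee that combines arbitrary costs, complete delivery, hard capacities, and logarithmically relaxed commitments for an unrestricted number of carriers.

Several of our tools are also known. Correlation inequalities were used in rounding by Srinivasan (1999) and, for submodular functions, by Chekuri, Vondrák, and Zenklusen (2014). The latter authors sample independently and then delete conflicting elements, whereas we reweight the sample. Our sampler is analyzed by the Bochner method of Boudou et al. (2006). Kondratiev, Kuna, and Ohlerich (2013) used positive definiteness of the interaction in this kind of analysis. The scheme of either rounding a point or cutting it off follows Carr et al. (2000) and An, Singh, and Svensson (2017).

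## 3. The Integer Programming Model

We first establish how much relaxation is unavoidable.

**Theorem 1.** *Fix $0<\epsilon<1$. Unless $NP\subseteq BPP$, no algorithm with polynomial expected running time finds, for every sufficiently large feasible instance, a $((1-\epsilon)\ln D)$-committed allocation whose cost is within a finite factor of $OPT$. This holds even with unit demands, costs in $\{0,1\}$, a common minimum quantity, and no capacities.*

*Proof.* See Appendix A.

### 3.1. The Mixed-Integer Programming Model

Let $x_i\in\{0,1\}$ indicate that carrier $i$ is used. Adding capacities to the strengthened model of Lim, Wang, and Xu (2006) gives the problem of minimizing $c\cdot z$ subject to

$$\sum_{i\in I}z_{i,j}=d_j,\qquad b_ix_i\le z(i)\le u_ix_i,\qquad 0\le z_{i,j}\le u_{i,j}x_i,\qquad 0\le x_i\le1. \tag{4}$$

Its linear relaxation is too weak for our purpose.

**Theorem 2.** *For every integer $N\ge2$, there is a feasible instance with $D=2N^2$ in which (4) has a fractional solution of cost zero, but no allocation of cost zero is $(N/3)$-committed.*

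*Proof.* Customers $1,\dots,N$ have demand $N+1$, and customer $0$ has demand $N(N-1)$. For each $j\ge1$ there are two carriers. The small one has $b_i=u_i=N$ and serves customer $j$ for free. The large one has $b_i=u_i=N^2$ and serves customers $j$ and $0$ for free. All other costs are 1, and $u_{i,j}=d_j$. Two large carriers can ship everything, so the instance is feasible.

Give each small carrier $x_i=1$ and $N$ cargos of its customer $j$. Give each large carrier $x_i=1/N$, one cargo of its customer $j$, and $N-1$ cargos of customer $0$. This satisfies (4) at cost zero.

An allocation of cost zero must use all $N$ large carriers. One of them then has load at most $2N$, whereas (3) requires $3N$. □

### 3.2. Strengthening the Model

Fix a budget $B>0$ and a penalty $M=3B$. A *partial allocation* is a real matrix that satisfies (1) with the demand equations weakened to $\sum_iz_{i,j}\le d_j$.

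A *state* $\ell$ assigns to each carrier either the symbol $*$, meaning closed, or a target load $\ell_i\ge0$. We order states coordinatewise, with $*<0$. Define

$$V(\ell)=\min_z\Big\{c\cdot z+M\Big(D-\sum_iz(i)\Big)+M\sum_{i:\,\ell_i\ne*}(\ell_i-z(i))^+\Big\}, \tag{5}$$

where $z$ ranges over partial allocations that give no load to closed carriers. This is a minimum-cost flow problem. For a fixed set of open carriers, $V$ is convex and nondecreasing in the targets.

For $S\subseteq I$ and $\beta\ge0$, let $h(S,\beta)$ be the value of the state that gives target $\beta b_i$ to each $i\in S$ and closes all other carriers. Writing $S+i$ for $S\cup\{i\}$, put

$$\Phi(S)=h(S,0),\qquad g_i(S)=\Phi(S)-\Phi(S+i)\ge0.$$

We need two properties of flows. The first is a form of the classical substitutes property (Gale and Politof 1981; Granot and Veinott 1985). The second is a version with costs of the theorem of Mendelsohn and Dulmage (1958). Both are proved in Appendix B.

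**Lemma 1.** *Let $\ell\le\ell'$, and let $\ell^i$ be obtained from $\ell$ by raising coordinate $i$ to $\ell'_i$. Then*
$$\sum_{i\in I}\big[V(\ell^i)-V(\ell)\big]\le V(\ell')-V(\ell).$$

Applied to states that differ in two coordinates, Lemma 1 shows that $V$ has *increasing differences*: the change caused by raising one coordinate is nondecreasing in the other coordinates. In particular, $g_i(S)$ is nonincreasing in $S$.

**Lemma 2.** *If $y$ is a partial allocation that uses only carriers in $S$, then*
$$h(S,\beta)\le\Phi(S)+c\cdot y+M\sum_{i\in S}(\beta b_i-y(i))^+.$$

Now fix $0<\mu<1$ and let $0\le\beta\le\mu$. Starting from the state that defines $h(S,\beta)$, raise coordinate $i$ to $\mu b_i$, opening carrier $i$ if necessary. Let $\Delta_i(S,\beta)$ be the resulting change in $V$. It may have either sign.

**Theorem 3.** *Every solution of (4) with binary $x$ and $c\cdot z\le B$ satisfies, for all $S\subseteq I$ and $0\le\beta\le\mu$,*

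$$\sum_{i\in I}g_i(S)\,x_i\ge\Phi(S)-B, \tag{6}$$

$$\sum_{i\in I}\Delta_i(S,\beta)\,x_i\le(1-\mu)\,h\Big(S,\frac{\beta}{1-\mu}\Big)+\mu B-h(S,\beta). \tag{7}$$

*Proof.* Let $C=\{i:x_i=1\}$. Then $\Phi(S\cup C)\le B$. Lemma 1, applied to the states of $\Phi(S)$ and $\Phi(S\cup C)$, gives (6).

For (7), let $\ell$ be the state of $h(S,\beta)$. Obtain $\ell'$ by raising every coordinate $i\in C$ to $\mu b_i$. Let $z'$ attain $h(S,\beta/(1-\mu))$, and consider $(1-\mu)z'+\mu z$, which is a partial allocation on $S\cup C$.

Every carrier in $C$ meets its target under $\ell'$. The shortfall of a carrier in $S\setminus C$ is $1-\mu$ times the shortfall of $z'$ from the target $\beta b_i/(1-\mu)$. The unshipped demand is also $1-\mu$ times that of $z'$. Hence
$$V(\ell')\le(1-\mu)\,h\Big(S,\frac\beta{1-\mu}\Big)+\mu B,$$
and Lemma 1 gives (7). □

## 4. Randomized Rounding

Let $q$ be the smallest integer with

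$$q\ge40/\epsilon\qquad\text{and}\qquad q^6-2q^5\ge\ln(6D). \tag{8}$$

Set
$$t=q^6,\qquad k=q^5,\qquad\mu=q^{-3},\qquad R=q^2,\qquad Z=t+5k,\qquad\delta=\frac1{3k(m+1)^2D}.$$
We use the commitment levels
$$\beta_p=\frac{1-1/q}{Z}\,(1-\mu)^p,\qquad p=0,1,\dots,2R,$$
and put $\alpha=1/\beta_{2R}$. Because $(1-\mu)^{2R}\ge1-2/q$,

$$\alpha\le q^6\,\frac{1+5/q}{1-3/q}\le q^6+10q^5=\ln D+O\big((\ln D)^{5/6}+\epsilon^{-6}\big). \tag{9}$$

Throughout this section, $(x,z)$ is a fractional solution of (4) with $c\cdot z\le B$.

### 4.1. Selecting the Carriers

Carriers with $x_i=0$ are never selected and are omitted from the construction. For the others, define
$$a_{i,j}=\frac{z_{i,j}}{d_jx_i}\in[0,1],\qquad v_i=\frac{z(i)}{x_i}=\sum_jd_ja_{i,j}\in[b_i,u_i].$$
Then $\sum_ix_ia_{i,j}=1$ for each customer $j$.

Number these carriers $1,\dots,m'$ so that $v_1\le\dots\le v_{m'}$. Put $w_r=1/v_r-1/v_{r+1}\ge0$, with $1/v_{m'+1}=0$. Since $\sum_{r\ge i}w_r=1/v_i$, we have

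$$\sum_{r\ge i}\sum_jw_rd_ja_{i,j}=1\qquad\text{for each } i. \tag{10}$$

A vector $Y\in\mathbb Z_+^{m'}$ records how often each carrier is drawn. The competition for customer $j$ among the first $r$ carriers is
$$L_{r,j}(Y)=\sum_{i\le r}a_{i,j}Y_i.$$

Let $\psi$ be the twice continuously differentiable function that vanishes on $(-\infty,t+k]$ and satisfies
$$\psi''(y)=q^{-3}\min\{1,\ (y-t-k)^+/k\}.$$
It is convex and nondecreasing, and

$$\psi'(y)\le q^{-3}(y-t-k)^+,\qquad\psi(y)\le\tfrac12q^{-3}\big((y-t)^+\big)^2,\qquad\psi(t+4k)\ge\tfrac12q^{-3}(2k)^2=2qt. \tag{11}$$

Define the *congestion* $W$, and the part $W_i$ of it that concerns carrier $i$, by
$$W(Y)=\sum_r\sum_jw_rd_j\,\psi(L_{r,j}(Y)),\qquad W_i(Y)=\sum_{r\ge i}\sum_jw_rd_ja_{i,j}\,\psi(L_{r,j}(Y)).$$
Write $\nabla_iW(Y)=W(Y+e_i)-W(Y)$, where $e_i$ is a unit vector. The functions $W$, $W_i$, $W-W_i$, and $\nabla_iW$ are all nonnegative and nondecreasing in $Y$.

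Let $\pi$ be the law of independent Poisson variables $Y_i$ with means $tx_i$. We draw $Y$ from the Gibbs distribution

$$\nu(Y)=\frac{\pi(Y)\,e^{-W(Y)}}{E_\pi[e^{-W}]}. \tag{12}$$

Each of the $|Y|=\sum_iY_i$ draws then receives an independent uniform label in $[0,t]$. Let $S_s$ be the set of carriers having a draw with label at most $s$. The selected set is $S=S_t$. Expectations and probabilities without a subscript refer to this experiment.

We use the inequality of Harris (1960): if $f$ and $f'$ are bounded nonincreasing functions of finitely many independent real random variables, then the mean of $ff'$ is at least the product of their means.

**Lemma 3.** *For each carrier $i$, the following hold.*

(a) *For every function $F\ge0$,*
$$E[Y_iF(Y-e_i)]=tx_i\,E[e^{-\nabla_iW(Y)}F(Y)]\le tx_i\,E[F(Y)].$$

(b) *For every nonnegative, nonincreasing set function $g$ and every $s\in[0,t]$,*
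$$E[e^{-\nabla_iW}g(S_s)]\ge(1-q^{-2})\,E[g(S_s)].$$

(c) $\Pr[W_i\ge2t]\le e^{-t}$.

*Proof.* Part (a) follows by summing the identity
$$(Y_i+1)\,\nu(Y+e_i)=tx_i\,e^{-\nabla_iW(Y)}\,\nu(Y) \tag{13}$$
against $F(Y)$.

Under $\pi$, each $L=L_{r,j}$ has mean at most $t$ and variance at most $t$. Since $(y-a)^+\le y^2/(4a)$ for $a>0$,
$$E_\pi[(L+1-t-k)^+]\le\frac t{4(k-1)}\le\frac tk=q.$$
Also, $\psi(L+a_{i,j})-\psi(L)\le a_{i,j}\psi'(L+1)$. Thus (10) and (11) give

$$E_\pi[\nabla_iW]\le q^{-2},\qquad E_\pi[W_i]\le\tfrac12q^{-3}t\le t. \tag{14}$$

For (b), count separately the draws of each carrier with labels at most $s$ and with labels above $s$. Under $\pi$, these $2m'$ counts are independent. Both $g(S_s)e^{-W}$ and $e^{-\nabla_iW}$ are nonincreasing in them. By Harris's inequality and (14),
$$E_\pi[g(S_s)e^{-W}e^{-\nabla_iW}]\ge(1-q^{-2})\,E_\pi[g(S_s)e^{-W}].$$
Dividing by $E_\pi[e^{-W}]$ proves (b).

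For (c), Harris's inequality gives $E_\pi[e^{-W}]\ge E_\pi[e^{-(W-W_i)}]\,E_\pi[e^{-W_i}]$. By Jensen's inequality and (14),
$$E[e^{W_i}]=\frac{E_\pi[e^{-(W-W_i)}]}{E_\pi[e^{-W}]}\le\frac1{E_\pi[e^{-W_i}]}\le e^t.$$
Markov's inequality completes the proof. □

The loss in (b) is multiplicative. It therefore stays small even when $g$ is concentrated on a very rare event, such as a given cargo remaining unshipped.

**Lemma 4.** *The distribution $\nu$ can be sampled within total variation distance $\delta/2$ in time polynomial in $q$, $1/\delta$, and the encoding lengths of the instance and of $(x,z)$.*

*Proof.* See Appendix C.

We say that a sample *exposes a cut* if $x$ violates (6) for one of the sets $S_s$, or violates (7) for $S$ and one of $\beta_1,\dots,\beta_{2R}$. The rest of this section proves the following theorem.

**Theorem 4.** *If a sample exposes a cut with probability at most $\delta$, then*
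$$E[h(S,1/\alpha)]\le(1+5/q)B.$$

Assume this hypothesis from now on. Taking $z=0$ in (5) shows that every value of $V$ occurring in these inequalities lies in $[0,M(m+1)D]$. Hence none of the inequalities is violated by more than $M(m+1)^2D$. Each of them therefore holds in expectation up to the additive error

$$\delta M(m+1)^2D=B/k. \tag{15}$$

### 4.2. Meeting the Capacities

We first show that $S$ can ship the cargos when commitments are ignored, and that further carriers would save little.

**Lemma 5.** *We have $E[\Phi(S)]\le2B$ and $\sum_ix_iE[g_i(S)]\le3B/k$.*

*Proof.* Let $\varphi(s)=E[\Phi(S_s)]$ and $G(s)=\sum_ix_iE[g_i(S_s)]$. Both functions are nonnegative and nonincreasing.

A draw of carrier $i$ with label $s$ lowers $\Phi$ by $g_i(S_s)$, where $S_s$ is computed without that draw. Its label has density $1/t$. Summing over draws and applying Lemma 3(a) and (b), we obtain, for $s_1<s_2$,

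$$\varphi(s_1)-\varphi(s_2)=\int_{s_1}^{s_2}\sum_ix_iE[e^{-\nabla_iW}g_i(S_s)]\,ds\ge(1-q^{-2})\int_{s_1}^{s_2}G(s)\,ds. \tag{16}$$

By (6) and (15), $G(s)\ge\varphi(s)-3B/2$. Thus $\varphi'\le-(1-q^{-2})(\varphi-3B/2)$ almost everywhere. Since $\varphi(0)=MD=3BD$, integration gives
$$\varphi(s)\le3B/2+3BD\,e^{-(1-q^{-2})s}.$$

By (8), $(1-q^{-2})(t-k)\ge t-2k\ge\ln(6D)$. Hence $\varphi(t)\le\varphi(t-k)\le2B$. Finally, (16) on $[t-k,t]$ gives $(1-q^{-2})kG(t)\le2B$, so $G(t)\le3B/k$. □

### 4.3. Meeting the Commitments

Next we add commitments at level $\beta_0$, for a constant multiple of the budget.

**Lemma 6.** $E[h(S,\beta_0)]\le4B$.

*Proof.* Set
$$y_{i,j}=\begin{cases}d_ja_{i,j}/Z&\text{if } i\in S\text{ and }L_{i,j}(Y)\le Z,\\0&\text{otherwise.}\end{cases}$$
If $r$ is the last carrier with $y_{r,j}>0$, then $\sum_iy_{i,j}\le d_jL_{r,j}(Y)/Z\le d_j$. Moreover, $y_{i,j}\le z_{i,j}/x_i\le u_{i,j}$ and $y(i)\le v_i\le u_i$. Thus $y$ is a partial allocation. Lemma 3(a) gives $\Pr[i\in S]\le tx_i$, so
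$$E[c\cdot y]\le(t/Z)\,c\cdot z\le B.$$

Call $i\in S$ *short* if $y(i)<\beta_0b_i$. In that case $y(i)<(1-1/q)v_i/Z$, and therefore
$$\sum_{j:\,L_{i,j}(Y)>Z}\frac{d_ja_{i,j}}{v_i}>\frac1q.$$
For every customer $j$ in this sum and every $r\ge i$, we have $L_{r,j}(Y-e_i)>Z-1\ge t+4k$. By (11), $W_i(Y-e_i)\ge2t$. Lemma 3(a) and (c) now show that $i$ is short with probability at most $tx_ie^{-t}$.

Since $\beta_0t\le1$ and $\sum_ib_ix_i\le D$, the expected shortfall penalty of $y$ is at most
$$M\sum_i\beta_0b_i\,tx_ie^{-t}\le3BDe^{-t}\le B.$$
Lemmas 2 and 5 give the result. □

### 4.4. Bounding the Cost

Lemma 6 pays separately for shipping the cargos and for meeting the commitments. We now use (7) to show that a slight further decrease in the commitment level removes almost all cost above $B$.

*Proof of Theorem 4.* Put $H_p=E[h(S,\beta_p)]$ and $\sigma_p=H_p-H_{p+1}\ge0$. We claim that

$$\sigma_p\le\sigma_{p-1}-\mu(H_{p-1}-B)+4B/k,\qquad\text{for }1\le p<2R. \tag{17}$$

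Fix such a $p$. For each set $T$ of open carriers, choose a subgradient $\theta(T)$ of $V$, as a function of the targets, at the point $(\beta_pb_i)_{i\in T}$. These targets are positive and $V$ is convex and nondecreasing, so $\theta(T)$ exists and is nonnegative. Since $\beta_p-\beta_{p+1}=\mu\beta_p$,
$$h(S,\beta_p)-h(S,\beta_{p+1})\le\mu\beta_p\sum_{i\in S}b_i\theta_i(S).$$
Take expectations, use $Y_i\ge1$ for $i\in S$, and apply Lemma 3(a) with $F(Y)=\theta_i(S+i)$. This gives

$$\sigma_p\le\mu\beta_pt\sum_ix_ib_iE[\theta_i(S+i)]\le(\mu-\beta_p)\sum_ix_ib_iE[\theta_i(S+i)]. \tag{18}$$

The second inequality holds because $\beta_p(t+1/\mu)\le\beta_0Z\le1$.

We bound the right side of (18) by the coefficients of (7). First,
$$h(S+i,\beta_p)-h(S,\beta_p)\ge-g_i(S).$$
For $i\in S$, both sides vanish. For $i\notin S$, increasing differences show that opening $i$ with target zero changes $V$ by at least $-g_i(S)$, and raising its target cannot decrease $V$.

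Second, raising the target of $i$ from $\beta_pb_i$ to $\mu b_i$ increases $V$ by at least $(\mu-\beta_p)b_i\theta_i(S+i)$. Adding the two changes, we obtain
$$(\mu-\beta_p)\,b_i\theta_i(S+i)\le\Delta_i(S,\beta_p)+g_i(S).$$

Substitute this into (18), and use (7), (15), and Lemma 5. Because $\beta_p/(1-\mu)=\beta_{p-1}$,
$$\sigma_p\le(1-\mu)H_{p-1}+\mu B-H_p+B/k+3B/k,$$
which is (17).

By Lemma 6, $\sigma_0+\dots+\sigma_{R-1}\le H_0\le4B$. Choose $p_0<R$ with $\sigma_{p_0}\le4B/R$, and sum (17) over $p=p_0+1,\dots,p_0+R$. Using $\sigma_{p_0+R}\ge0$ and $H_{p-1}\ge H_{2R}$, we get
$$\mu R\,(H_{2R}-B)\le\frac{4B}R+\frac{4BR}k.$$
Therefore
$$H_{2R}-B\le\frac{4B}{\mu R^2}+\frac{4B}{\mu k}=\frac{4B}q+\frac{4B}{q^2}\le\frac{5B}q.\qquad\square$$

## 5. Round and Cut

Let $P_B$ be the polytope defined by (4), the budget $c\cdot z\le B$, and all inequalities (6) and (7) with $S\subseteq I$ and $\beta\in\{\beta_1,\dots,\beta_{2R}\}$. By Theorem 3, $P_B$ is nonempty whenever $B\ge OPT$.

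We do not need to separate over $P_B$ exactly. It is enough that every query point yields either a violated inequality or a good allocation.

**Algorithm 1: Round or Cut.**

1. If $(x,z)$ violates (4) or the budget, return a violated constraint.
2. Draw $Y$ by Lemma 4 and put its draws in uniformly random order. Let $S$ be the set of carriers drawn.
3. Test (6) for the set of carriers in each prefix of this order, including the empty prefix. Test (7) for $S$ and $\beta_1,\dots,\beta_{2R}$. If an inequality is violated, return it.
4. If $h(S,1/\alpha)>(1+10/q)B$, go to Step 2.
5. Solve (5) with open set $S$ and targets $\lfloor b_i/\alpha\rfloor$. Return an integral optimal solution.

**Theorem 5.** *There is a randomized algorithm that, given a feasible instance and a rational $0<\epsilon\le1$, returns an $\alpha$-committed allocation of cost at most $(1+\epsilon)OPT$, where*
$$\alpha=\ln D+O\big((\ln D)^{5/6}+\epsilon^{-6}\big).$$
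*All demands and capacities are satisfied exactly. The output is always correct, and the expected running time is polynomial in the input length, $D$, and $1/\epsilon$.*

*Proof.* The bound on $\alpha$ is (9).

We first check the output of Step 5. Rounding the targets down does not increase $V$, so the optimal value is at most $(1+10/q)B<M$. All capacities and breakpoints are integers, so the flow problem has an integral optimum. In such a solution, any unshipped cargo or shortfall costs at least $M$. Hence there is none, and the output is an $\alpha$-committed allocation of cost at most $(1+\epsilon/4)B$.

Next we bound the time of one call. The prefixes in Step 3 give exactly the sets $S_s$. If an exact sample exposes a cut with probability greater than $\delta$, then it ends the call with at least that probability. Otherwise, Theorem 4 and Markov's inequality give
$$\Pr\big[h(S,1/\alpha)\le(1+10/q)B\big]\ge1-\frac{1+5/q}{1+10/q}\ge\frac2q\ge\delta.$$
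In both cases, an approximate sample ends the call with probability at least $\delta/2$. A call therefore uses at most $2/\delta$ samples in expectation. Each sample requires polynomially many minimum-cost flow computations.

Every inequality defining $P_B$ has polynomial encoding length. Given a separation oracle, the ellipsoid method decides whether such a polytope is empty in polynomial time, with polynomially many calls (Grötschel, Lovász, and Schrijver 1988). Run it with Algorithm 1 as the oracle, and stop as soon as an allocation is returned. Until then, every answer is a correct separating inequality. Thus the run either returns an allocation or proves that $P_B$ is empty. For $B\ge OPT$, it must return an allocation.

Finally, do this for $B=\frac13(1+\epsilon/4)^r$, $r=0,1,\dots$, up to the first value that is at least $D\max_{i,j}c_{i,j}$. Return the cheapest allocation found. If $OPT\ge1$, one budget lies between $OPT$ and $(1+\epsilon/4)OPT$, and the cost is at most $(1+\epsilon/4)^2OPT\le(1+\epsilon)OPT$. If $OPT=0$, the budget $1/3$ yields an integer cost below 1, which is zero. □

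Taking $\epsilon$ of order $(\ln D)^{-1/7}$ gives cost $(1+o(1))OPT$ and $\alpha=(1+o(1))\ln D$ simultaneously.

## 6. Conclusion

For nonmetric transportation with MQC, relaxing the commitments by a factor $(1+o(1))\ln D$ suffices to reach almost the optimal cost in expected time polynomial in the input length and $D$. With any smaller leading constant, no finite cost factor is possible unless $NP\subseteq BPP$. Hard capacities make the standard relaxation polynomially weak, but they do not move this threshold.

The result is asymptotic. Our lower-order terms are large, and we have not tested inequalities (6) and (7) computationally. We leave open whether the cost factor can be exactly 1, whether the running time can be polynomial in $\log D$, and whether the algorithm can be made deterministic.

## Appendix A. Proof of Theorem 1

For every constant $\epsilon'>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\epsilon')\ln N$ (Dinur and Steurer 2014, building on Feige 1998).

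Given such an instance, try each $\kappa\in\{1,\dots,N\}$ as the size of a minimum cover. Put $\Lambda=\lceil\ln^2N\rceil$ and $b=\Lambda\lceil N/\kappa\rceil$. Create a carrier with minimum quantity $b$ for each set. Create a unit-demand customer for each element, and add $\kappa b$ unit-demand filler customers. A carrier serves the fillers and the elements of its own set for free, and all other customers at cost 1. The instance is feasible, because one carrier can take everything.

We have $D=N+\kappa b\le(1+1/\Lambda)\kappa b$ and $\kappa b\le2\Lambda N$, so $\ln D=(1+o(1))\ln N$. For the correct $\kappa$, giving $b$ fillers to each set of a minimum cover shows that $OPT=0$.

The supposed algorithm must then return an allocation of cost zero, so the carriers it uses form a cover. With $\alpha=(1-\epsilon)\ln D$, we have $b/\alpha\to\infty$. The size of this cover is therefore at most
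$$\frac D{\lfloor b/\alpha\rfloor}\le(1+o(1))\,\alpha\kappa=(1-\epsilon+o(1))\,\kappa\ln N.$$
This would imply $NP\subseteq BPP$. □

## Appendix B. Proofs of Lemmas 1 and 2

View a partial allocation as a circulation that runs from a source to the customers, then to the carriers, then to a sink, and back to the source. For partial allocations $z$ and $z'$, decompose $z'-z$ into simple cycles that agree in sign with $z'-z$ on every arc. Adding any subcollection of these cycles to $z$ gives a flow that lies between $z$ and $z'$ on every arc.

A simple cycle enters the sink at most once, so it increases the load of at most one carrier. Let $f^i$ be the sum of the cycles that increase the load of carrier $i$, and let $f^0$ be the sum of the others. A cycle in $f^i$, for $i\in I$, leaves the sink either toward another carrier or toward the source. Hence it does not decrease the total quantity shipped.

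*Proof of Lemma 1.* Let $z$ and $z'$ attain $V(\ell)$ and $V(\ell')$, and put $\ell^0=\ell$. For $i\in I\cup\{0\}$, the flow $z+f^i$ is feasible for $\ell^i$, because it increases no load except that of carrier $i$. Let $X_i$ be its objective value under $\ell^i$, minus $V(\ell)$. Then $X_0\ge0$ and $X_i\ge V(\ell^i)-V(\ell)$. It suffices to show that
$$\sum_{i\in I\cup\{0\}}X_i\le V(\ell')-V(\ell).$$

The first two terms of (5) are affine in $z$, so they contribute equally to both sides. Fix a carrier $r$. Let $\phi$ and $\hat\phi$ be its shortfall penalties under $\ell$ and $\ell'$, taken as zero when it is closed. Put $y=z(r)$ and $y'=z'(r)$. This carrier contributes $\hat\phi(y')-\phi(y)$ to the right side.

If $y'\ge y$, only $f^r$ changes its load, and it contributes the same amount to the left side.

If $y'<y$, then $r$ is open in both states and $f^r=0$. The other flows $f^i$ lower its load by amounts $\tau_i\ge0$ that sum to $y-y'$. Its contribution to the left side is
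$$(\hat\phi-\phi)(y)+\sum_{i\ne r}\big[\phi(y-\tau_i)-\phi(y)\big].$$
By convexity, the sum is at most $\phi(y')-\phi(y)$. Since $\ell_r\le\ell'_r$, the function $\hat\phi-\phi$ is nonincreasing, so the first term is at most $(\hat\phi-\phi)(y')$. The total is at most $\hat\phi(y')-\phi(y)$, as required. □

*Proof of Lemma 2.* Let $z$ attain $\Phi(S)$. Apply the decomposition with $z'=y$, and put $\bar z=z+\sum_{i\in I}f^i$. This partial allocation uses only carriers in $S$ and ships at least as much as $z$. It lies between $z$ and $y$ on every arc, so $c\cdot\bar z\le c\cdot z+c\cdot y$.

If $y(i)>z(i)$, then $\bar z(i)=y(i)$. Otherwise, $\bar z(i)$ lies between $y(i)$ and $z(i)$. Thus $\bar z(i)\ge y(i)$ for every $i$, and evaluating (5) at $\bar z$ proves the lemma. □

## Appendix C. Analysis of the Sampling Time

*Proof of Lemma 4.* By Lemma 3(a), $E|Y|\le tm$. Put $N=\lceil4tm/\delta\rceil$. Conditioning $\nu$ on $|Y|\le N$ changes it by at most $\delta/4$ in total variation. Call the conditioned law $\bar\nu$.

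Consider the continuous-time chain on $\{|Y|\le N\}$ that decreases $Y_i$ by one at rate $Y_i$ and increases it by one at rate
$$\lambda_i(Y)=\begin{cases}tx_i\,e^{-\nabla_iW(Y)}&\text{if }|Y|<N,\\0&\text{if }|Y|=N.\end{cases}$$
The chain is irreducible, and by (13) it is reversible with respect to $\bar\nu$. Let $\mathcal L$ be its generator. We show that its spectral gap is at least $1/4$.

Suppose that $\mathcal Lf=-\xi f$ with $f$ nonconstant. For $|Y|<N$, put $f_i(Y)=f(Y+e_i)-f(Y)$. Let $\mathcal L^i$ be the generator on $\{|Y|<N\}$ with birth rates $\lambda_{i'}(Y+e_i)$ and death rates $Y_{i'}$. Because
$$\lambda_i(Y)\lambda_{i'}(Y+e_i)=\lambda_{i'}(Y)\lambda_i(Y+e_{i'}),$$
$\mathcal L^i$ is reversible with respect to the measure $\bar\nu\lambda_i$. It is therefore negative semidefinite for that measure.

Subtracting the eigenvalue equation at $Y$ from the one at $Y+e_i$ gives
$$-\xi f_i(Y)=\mathcal L^if_i(Y)-f_i(Y)-\sum_{i'}\big[\lambda_{i'}(Y)-\lambda_{i'}(Y+e_i)\big]f_{i'}(Y).$$
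Multiply by $-\bar\nu(Y)\lambda_i(Y)f_i(Y)$, and sum over $i$ and over $|Y|<N$. With $\mathcal E=\sum_Y\bar\nu\sum_i\lambda_if_i^2>0$, we get

$$\xi\mathcal E\ge\mathcal E+\sum_{|Y|<N}\bar\nu(Y)\sum_{i,i'}\lambda_i(Y)\big[\lambda_{i'}(Y)-\lambda_{i'}(Y+e_i)\big]f_i(Y)f_{i'}(Y). \tag{19}$$

If $|Y|=N-1$, the inner sum is $(\sum_i\lambda_if_i)^2\ge0$. Otherwise it equals
$$\sum_{i,i'}\lambda_i\lambda_{i'}\big(1-e^{-A_{i,i'}}\big)f_if_{i'},\qquad\text{where }A_{i,i'}=\nabla_i\nabla_{i'}W(Y).$$

Define the symmetric matrices
$$K_{i,i'}=\sum_{r\ge\max(i,i')}\sum_jw_rd_ja_{i,j}a_{i',j},\qquad Q_{i,i'}=\sum_{r\ge\max(i,i')}\sum_jw_rd_ja_{i,j}a_{i',j}\,\psi''(L_{r,j}(Y)).$$
For each pair $(r,j)$, the corresponding term of $Q$ is a nonnegative multiple of an outer product of a vector with itself. Hence $Q$ is positive semidefinite. By (10) and $\sum_{i'}x_{i'}a_{i',j}=1$,
$$0\le K_{i,i'}\le1,\qquad\sum_{i'}\lambda_{i'}K_{i,i'}\le t.$$

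The second difference of $\psi$ at $L$ with steps $a$ and $a'$ is $\int_0^a\int_0^{a'}\psi''(L+s+s')\,ds'\,ds$. The function $\psi''$ takes values in $[0,q^{-3}]$ and has Lipschitz constant $q^{-8}$. Consequently,
$$0\le A_{i,i'}\le q^{-3}K_{i,i'},\qquad|A_{i,i'}-Q_{i,i'}|\le2q^{-8}K_{i,i'}.$$
Since $|1-e^{-y}-y|\le y^2/2$ for $y\ge0$,
$$\big|1-e^{-A_{i,i'}}-Q_{i,i'}\big|\le\big(\tfrac12q^{-6}+2q^{-8}\big)K_{i,i'}\le\frac3{4t}K_{i,i'}.$$

Discard the nonnegative contribution of $Q$, and use $|f_if_{i'}|\le(f_i^2+f_{i'}^2)/2$. The inner sum in (19) is then at least $-\frac34\sum_i\lambda_if_i^2$. Hence $\xi\ge1/4$.

The total jump rate is at most $N+tm$. With $U=2(N+tm)$, the matrix $\mathrm{Id}+\mathcal L/U$ therefore defines a lazy reversible chain with spectral gap at least $1/(4U)$. Start it at $Y=0$, where $\bar\nu(0)\ge\pi(0)\ge e^{-tm}$. By the standard spectral bound, its distance from $\bar\nu$ after $T$ steps is at most
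$$\bar\nu(0)^{-1/2}e^{-T/(4U)}\le e^{tm/2-T/(4U)}.$$

This is at most $\delta/8$ for some $T=O(U(tm+\ln(1/\delta)))$. Computing the transition probabilities to polynomially many bits adds at most $\delta/8$. The total error is at most $\delta/2$. □

## References

Ahmadian, S., C. Swamy. 2012. Improved approximation guarantees for lower-bounded facility location. *Proc. 10th Workshop Approximation Online Algorithms*. arXiv:1104.3128.

Alon, N., N. Wormald. 2010. High degree graphs contain large-star factors. *Fete of Combinatorics and Computer Science*. Springer, Berlin. arXiv:0810.2053.

An, H.-C., M. Singh, O. Svensson. 2017. LP-based algorithms for capacitated facility location. *SIAM J. Comput.* **46** 272–306.

Arulselvan, A., Á. Cseh, M. Groß, D. F. Manlove, J. Matuschke. 2018. Matchings with lower quotas: Algorithms and complexity. *Algorithmica* **80** 185–208.

Boudou, A.-S., P. Caputo, P. Dai Pra, G. Posta. 2006. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* **232** 222–258.

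Carr, R. D., L. K. Fleischer, V. J. Leung, C. A. Phillips. 2000. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. 11th ACM-SIAM Sympos. Discrete Algorithms*, 106–115.

Chekuri, C., J. Vondrák, R. Zenklusen. 2014. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* **43** 1831–1879.

Chuzhoy, J., J. Naor. 2006. Covering problems with hard capacities. *SIAM J. Comput.* **36** 498–515.

Dinur, I., D. Steurer. 2014. Analytical approach to parallel repetition. *Proc. 46th ACM Sympos. Theory Comput.*, 624–633.

Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* **45** 634–652.

Gale, D., T. Politof. 1981. Substitutes and complements in network flow problems. *Discrete Appl. Math.* **3** 175–186.

Granot, F., A. F. Veinott, Jr. 1985. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* **10** 471–497.

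Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Guha, S., A. Meyerson, K. Munagala. 2000. Hierarchical placement and network design problems. *Proc. 41st IEEE Sympos. Foundations Comput. Sci.*, 603–612.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

Karger, D. R., M. Minkoff. 2000. Building Steiner trees with incomplete global knowledge. *Proc. 41st IEEE Sympos. Foundations Comput. Sci.*, 613–623.

Kolliopoulos, S. G., Y. Moysoglou. 2013. Integrality gaps for strengthened LP relaxations of capacitated and lower-bounded facility location. arXiv:1305.5998.

Kondratiev, Y., T. Kuna, N. Ohlerich. 2013. Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.* **18**.

Krumke, S. O., C. Thielen. 2013. The generalized assignment problem with minimum quantities. *Eur. J. Oper. Res.* **228** 46–55.

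Li, S. 2019. On facility location with general lower bounds. *Proc. 30th ACM-SIAM Sympos. Discrete Algorithms*. arXiv:1805.02244.

Lim, A., F. Wang, Z. Xu. 2006. A transportation problem with minimum quantity commitment. *Transportation Sci.* **40**(1) 117–129.

Mendelsohn, N. S., A. L. Dulmage. 1958. Some generalizations of the problem of distinct representatives. *Canad. J. Math.* **10** 230–241.

Srinivasan, A. 1999. Improved approximation guarantees for packing and covering integer programs. *SIAM J. Comput.* **29** 648–670.

Svitkina, Z. 2010. Lower-bounded facility location. *ACM Trans. Algorithms* **6**(4).

Wolsey, L. A. 1982. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* **2** 385–393.
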